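# EXACT SAMPLING FROM CONDITIONAL BOOLEAN MODELS IN AVERAGE-CASE POLYNOMIAL TIME AT LOW AND HIGH INTENSITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean model of unit balls with intensity $\lambda_0$ is observed in a box $W\subset\mathbb R^d$, $d\ge2$. We give exact samplers for the conditional distribution of the hidden germs under an intensity $\lambda$, and bound their cost on such random data. The cost is polynomial in the volume $|W|$, in the average-case sense, if $\lambda_0$ is below the percolation threshold or if $\lambda$ exceeds a constant depending only on $d$. In the plane, under either condition and for $\lambda\ge\lambda_0$, the expected cost is $O(|W|)$, which is optimal. For arbitrary intensities we obtain the average-case bound $\exp(O(|W|^{1-1/d}))$. By contrast, for worst-case observations in finite planar windows, sampling is NP-hard at every intensity.

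*Keywords:* Boolean model; exact simulation; average-case complexity; recursive rejection sampling; continuum percolation

*Subject Classification:* Primary 60D05; 62M30; 68Q25

## 1. Introduction

An image of a Boolean model shows the union of the grains, but not the grains buried inside it. Likelihood inference has to average over these. For balls of fixed radius, van Lieshout and van Zwet (2001) showed that the hidden germs form a Poisson process conditioned to cover a set that can be read off from the image. Their Theorem 1 states that an algorithm based on coupling from the past samples this distribution exactly and terminates almost surely. It does not bound the running time.

Kendall and Thönnes (1999) and Cai and Kendall (2002) gave exact samplers for coverage of finitely many points; see also Shah (2004). We know of no previous bound, polynomial in the size of the window, for sampling the hidden germs given the whole image.

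Fast exact samplers exist for related problems. Examples are hard spheres at low density or under strong spatial mixing (Guo and Jerrum (2021), Anand *et al.* (2023)). For general discrete constraints, Liu *et al.* (2026) obtain near-linear expected time when $4ep(\Delta+1)^2\le1$ and the local parameters are fixed. Here $p$ is the largest violation probability and $\Delta$ the dependency degree. Achlioptas (2026) and Jain *et al.* (2026) give related approximate samplers. These results need a hypothesis that holds at every location. In a large planar image, however, some coverage constraints are typically violated with probability close to one, whatever the fixed intensity (Proposition 3).

In this paper almost sure termination is replaced by bounds on the cost. Suppose the image is generated with intensity $\lambda_0$ in a box $W$, and the sample is wanted at intensity $\lambda$. We consider two ranges:

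- $\lambda_0$ is below the percolation threshold, and $\lambda$ is arbitrary;
- $\lambda$ is at least a constant $\lambda_*(d)$, and $\lambda_0$ is arbitrary.

In both, a fixed positive power of the cost has mean $O(|W|)$. This is polynomial average time in the sense of Levin (1986). In the plane any power below one will do, and so will the power one if $\lambda\ge\lambda_0$. Outside these ranges our bound is only subexponential.

The algorithms use the recursive and partially recursive acceptance–rejection schemes of Huber (2017), the former along separators as in nested dissection (George (1973)). Related recursions are due to Weitz (2006) and Anand and Jerrum (2022). Sampling a projection first, and setting aside clusters of bad constraints, are familiar from work on satisfiability (Feng *et al.* (2021), Galanis *et al.* (2021)). Huber's time bound requires a uniformly subcritical number of recursive calls, which is not available here. Our contributions are a moment bound for reciprocal coverage probabilities, and an analysis of the recursions that tolerates arbitrarily large clusters of arbitrarily unlikely constraints.

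Section 2 describes the model and proves the moment bounds. Section 3 gives the algorithms and ends with the main result, Theorem 1. Section 4 gives lower bounds for the original algorithm and for worst-case data. Section 5 lists what remains open.

## 2. A conditional Boolean model

Let $d\ge2$. Write $B(x)$ for the closed unit ball about $x$, $B=B(0)$, and $\mathcal B(\mathbf x)=\bigcup_{x\in\mathbf x}B(x)$. Other radii follow by scaling. Except in Proposition 4, $W$ is a closed rectangular box with sides of length at least 1.

**Definition 1.** Let $X$ be a Poisson process of intensity $\lambda_0>0$ on $\mathbb R^d$, and put $Y=\mathcal B(X)\cap W$ and $V=W\setminus Y$. A germ $x\in X$ is *exposed* if $B(x)$ meets the closure of $V$, and *hidden* otherwise. With $X^b$ the set of exposed germs, put
$$\mathcal C=Y\setminus\mathcal B(X^b),\qquad \mathcal D=\{z\in\mathbb R^d:B(z)\cap V=\emptyset\}.$$
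For $\lambda>0$, let $\pi_{\lambda|Y}$ be the law of a Poisson process of intensity $\lambda$ on $\mathcal D\cap(W\oplus B)$, conditioned on its balls covering $\mathcal C$.

Almost surely the spheres and the faces of $W$ meet transversally. Each exposed germ then contributes a piece of sphere to the boundary of $Y$, so $Y$ determines $X^b$. By Lemma 1 of van Lieshout and van Zwet (2001), $\pi_{\lambda|Y}$ is the conditional law, under intensity $\lambda$, of the hidden germs in $W\oplus B$.

Fix $\ell\ge6$ and divide space into *cells* $Q_i=\ell(i+[0,1)^d)$, indexed by *sites* $i\in\mathbb Z^d$. Distances between sites are measured in the maximum norm. For a set $K$ of sites, $K^{+t}$ is the set of sites within distance $t$ of $K$, and $Q(K)$ is the union of its cells. Let $N(K)$ count the germs in $Q(K)$ and $N^b(K)$ the exposed ones. Put $\Lambda=\{i:Q_i\cap W\ne\emptyset\}^{+1}$, so that $|\Lambda|\le c|W|$. Throughout, $c$ denotes a positive constant that may change from line to line and does not depend on $W$, $Y$ or the sets of sites involved.

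For a configuration $\mathbf z$, let $A_i$ be the event $\mathcal C\cap Q_i\subseteq\mathcal B(\mathbf z\cap\mathcal D)$. It is increasing and depends only on the points of $\mathbf z$ in $Q(i^{+1})$. With $\mathrm{Po}_\lambda$ the Poisson law, put
$$A_K=\bigcap_{i\in K}A_i,\qquad q(K)=\mathrm{Po}_\lambda(A_K).$$
Thus $q(K)$ is a function of $Y$. The sets $\mathcal C\cap Q_i$ and $\mathcal D\cap(Q_i\oplus B)$ are determined by the germs within distance 4 of $Q_i$, hence by $X\cap Q(i^{+1})$.

The input to our algorithms is the list of exposed germs, sorted by cell, and a membership test for $Y$. We charge unit cost for this test, memory access, uniform random numbers, real arithmetic and comparisons, and roots of polynomials of bounded degree. All the sets above are semialgebraic. In fixed dimension, cylindrical algebraic decomposition decides statements about them, and finds connected components, at a cost polynomial in the number of balls involved (Basu *et al.* (2006)). A geometric test in one cell therefore costs at most $c(1+n)^c$, where $n$ counts the exposed germs and simulated points in that cell and its neighbours.

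The cost of rejection sampling is governed by $1/q(K)$, which we now bound.

**Definition 2.** An exponent $s>0$ is *admissible* if one of the following holds:

- (a) $d=2$, $\lambda\ge\lambda_0$ and $s=1$;
- (b) $d=2$ and $s<1$;
- (c) $s<1/(d^2+d+1)$.

**Lemma 1.** *Let $s$ be admissible. For finite $K$, let $\mathcal F_K$ be generated by the germs outside $Q(K^{+2})$. Then*
$$\mathbb E\Big[\Big(2^{N^b(K^{+2})}/q(K)\Big)^s\,\Big|\,\mathcal F_K\Big]\le e^{c|K|}.$$
*In particular, $q(K)>0$ almost surely.*

*Proof.* Assume $K\ne\emptyset$ and condition on $\mathcal F_K$ throughout. Put $U=Q(K^{+1})$, and let $\Pi$ be an independent Poisson process of intensity $\lambda$ on $U$. For a configuration $\eta$, write
$$Y(\eta)=\mathcal B(\eta)\cap W,\qquad f(\eta,y)=\mathbb P(Y(\eta\cup\Pi)=y).$$
A *gap* of $\eta$ is a component of $W\setminus\mathcal B(\eta)$ that is contained in $U\oplus B$. Let $\mathcal Y(\eta)$ be the finite family of sets obtained by adding gaps to $Y(\eta)$.

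First let $\xi$ be the set of hidden germs in $U$, and $\eta=X\setminus\xi$. The boundary of $Y$ relative to $W$ lies in $\mathcal B(X^b)\subseteq\mathcal B(\eta)$. So each component of $W\setminus\mathcal B(\eta)$ lies in $V$ or in $Y$, and in the latter case it is covered by $\mathcal B(\xi)$. Hence $Y\in\mathcal Y(\eta)$.

Suppose that $Y(\eta\cup\Pi)=Y$. Then $\Pi\subseteq\mathcal D$. The balls of $\eta$ that meet $Q(K)$ are exposed and so miss $\mathcal C$. Therefore $\Pi\in A_K$, which shows that $q(K)\ge f(\eta,Y)$. For this choice of $\xi$ we thus have
$$\frac1{q(K)}\le g(X\setminus\xi,\xi),\qquad\text{where}\quad g(\eta,\xi)=\frac{\mathbf 1\{Y(\eta\cup\xi)\in\mathcal Y(\eta)\}}{f(\eta,Y(\eta\cup\xi))}.\tag{1}$$

We bound the right-hand side by summing over all subsets $\xi$. The multivariate Mecke formula (Last and Penrose (2017), Theorem 4.4) gives, for measurable $F\ge0$,
$$\mathbb E\sum_{\xi\subseteq X\cap U}F(X\setminus\xi,\xi)=e^{\lambda|U|}\,\mathbb E\big[(\lambda_0/\lambda)^{|\Pi|}F(X,\Pi)\big].\tag{2}$$
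Moreover $\mathbb E\,g(\eta,\Pi)\le|\mathcal Y(\eta)|$, because each image contributes its probability times the reciprocal of that probability. It remains to count images.

*Case (a).* The gaps of $X$ are among the components of $W$ minus the $n=N(K^{+2})$ discs centred in $Q(K^{+2})$. The boundary of a union of $n$ discs has at most $6n$ vertices (Kedem *et al.* (1986)). Every gap has on its boundary such a vertex, a corner of $W$, or one of the at most $8n$ points where a circle meets $\partial W$. Almost surely each of these points borders at most one gap. So $|\mathcal Y(X)|\le2^{14n+4}$.

In (1) all exposed germs belong to $\eta$. We may therefore apply (2) to $F(\eta,\xi)=2^{|\eta\cap Q(K^{+2})|}g(\eta,\xi)$. Since $\lambda_0/\lambda\le1$, the expectation in the lemma is at most
$$e^{\lambda|U|}\,\mathbb E\,2^{15N(K^{+2})+4}\le e^{c|K|}.$$

*Cases (b) and (c).* For $\mathbf n=(n_j)_{j\in K^{+2}}$ with sum $|\mathbf n|$, let $E_{\mathbf n}$ be the event that $X$ has these cell counts. Apply (2) to $g$ times the indicator that $\eta\cup\xi$ has counts $\mathbf n$. This gives
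$$\mathbb E[\mathbf 1_{E_{\mathbf n}}/q(K)]\le e^{\lambda|U|}\max(1,\lambda_0/\lambda)^{|\mathbf n|}M_{\mathbf n}.\tag{3}$$
Here $M_{\mathbf n}$ is an almost sure bound on the number of members of $\mathcal Y(X)$ of the form $Y(X\cup\xi)$, where $\xi\subseteq U$ and $X\cup\xi$ has counts $\mathbf n$. We claim that one may take
$$M_{\mathbf n}=\prod_{j\in K^{+2}}c^{\,n_j+1}(n_j!)^\gamma,\tag{4}$$
with $\gamma=0$ in the plane and $\gamma=d(d+1)$ in general.

The planar claim follows from the count above. In general, mark one point in each gap. A member of $\mathcal Y(X)$ is determined by the marks it contains. For $j\in K^{+1}$ put $m_j=1+\sum_{k\in j^{+1}}n_k$. An arrangement of $m$ spheres and hyperplanes has $O(m^d)$ faces (Basu *et al.* (2006), Chapter 7), so at most $cm_j^d$ gaps meet $Q_j\oplus B$. Balls have Vapnik–Chervonenkis dimension $d+1$, so they cut at most $(M+1)^{d+1}$ subsets out of $M$ points. The points of $\xi$ in $Q_j$ can thus cover at most $(cm_j)^{\gamma n_j}$ different sets of marks. Multiplying over $j$ and using $m^n\le n!\,e^m$ proves (4).

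By Hölder's inequality, the expectation in the lemma is at most
$$\sum_{\mathbf n}2^{|\mathbf n|}\,\mathbb E[\mathbf 1_{E_{\mathbf n}}/q(K)]^s\,\mathbb P(E_{\mathbf n})^{1-s}\le\Big(\sum_{n\ge0}c^{\,n+1}(n!)^{\gamma s-(1-s)}\Big)^{|K^{+2}|}.$$
The series converges because $s<1/(\gamma+1)$. ∎

Our cost bounds will be sums over connected sets. Call two sites *linked* if their distance is at most 4. For sets of sites, *connected* and *cluster* refer to this relation. At most $(e9^d)^m$ connected sets of size $m$ contain a given site (Borgs *et al.* (2013)). Put $s_0=1/(d^2+d+2)$, and fix $\delta=\delta(d)\in(0,1/6)$ so small that
$$2e9^d\big((6\delta)^{2s_0}+\delta\big)^{1/(2\cdot3^d)}\le\tfrac12.\tag{5}$$

A random set $R\subseteq\Lambda$ is *sparse* if each event $\{j\in R\}$ is determined by $X\cap Q(j^{+1})$ and has probability at most $\delta$. Given $R$ and a constant $a\ge1$, define
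$$\Phi(G)=\big(|G|+N^b(G^{+3})\big)^a\sum_{K\subseteq G^{+1},\ |K|\le a|G|^{1-1/d}}\frac1{q(K)},$$
$$\Psi_o=\sum_{G\subseteq\Lambda\text{ connected},\ o\in G}\Phi(G)\prod_{j\in G}\big(6\delta+\mathbf 1\{j\in R\}\big).$$
Note that $\Phi$ is increasing in $G$.

**Lemma 2.** *If $R$ is sparse and $s\ge s_0$ is admissible, then for every $a$ there is a $c$ such that $\mathbb E\Psi_o^s\le c$ for all $o\in\Lambda$.*

*Proof.* Consider the term belonging to a pair $(G,K)$ with $|G|=m$. Choose $G'\subseteq G\setminus K^{+3}$ within one residue class modulo 3, with $|G'|\ge3^{-d}(m-7^d|K|)$. The term is at most
$$c\,2^m\cdot\frac{2^{N^b(K^{+2})}}{q(K)}\cdot\big(m+N(G^{+3}\setminus K^{+2})\big)^a\cdot\prod_{j\in G'}\max(6\delta,\mathbf 1\{j\in R\}).$$
The last two factors are $\mathcal F_K$-measurable, and the events $\{j\in R\}$, $j\in G'$, are independent. By Lemma 1 and then the Cauchy–Schwarz inequality, the $s$th moment of the term is at most
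$$c\,2^me^{c|K|}m^a\big((6\delta)^{2s_0}+\delta\big)^{|G'|/2}.$$
We have $|K|=o(m)$, and each $G$ allows $e^{o(m)}$ choices of $K$. Since $t\mapsto t^s$ is subadditive, (5) gives $\mathbb E\Psi_o^s\le c\sum_me^{o(m)}2^{-m}<\infty$. ∎

## 3. Recursive rejection for the conditional Boolean model

All three algorithms use cells of side $\ell=6$. We write $t(Y)$ for the expected cost of an algorithm given $Y$.

### 3.1. Rejection along separators

We begin with a standard type of separator bound.

**Lemma 3.** *A set $G$ of $m\ge1$ sites can be partitioned, at cost polynomial in $m$, into possibly empty sets $G',G'',\Sigma$ such that $|\Sigma|\le4m^{1-1/d}$, both $G'$ and $G''$ have at most $(1-1/(4d))m$ sites, and they are at distance at least 3 from each other.*

*Proof.* For each coordinate $k$, let $a_k$ be the least integer such that at least $m/(4d)$ sites of $G$ have $i_k\le a_k$. Let $b_k$ be the greatest integer such that at least $m/(4d)$ have $i_k\ge b_k$. The box $\prod_k[a_k,b_k]$ contains more than $m/2$ sites of $G$. Hence some $[a_k,b_k]$ contains at least $(m/2)^{1/d}$ integers. For one of them, say $u$, the set $\Sigma=\{i\in G:i_k\in\{u,u+1\}\}$ has at most $2m(m/2)^{-1/d}$ sites. Let $G'$ and $G''$ consist of the sites with $i_k<u$ and $i_k>u+1$, respectively. The first excludes all sites with $i_k\ge b_k$, and the second all those with $i_k\le a_k$. ∎

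Let $\nu$ be a law under which the cells are independent. In each cell it is the Poisson law of intensity $\lambda$, either unconditioned or conditioned on the increasing event specified in Section 3.3. In both cases one cell can be sampled at constant expected cost, and its number of points has finite moments of all orders.

**Algorithm 1.** The input is a finite set $G$ of sites. If $G$ is empty, return the empty configuration. Otherwise partition $G$ as in Lemma 3 and repeat the following *round* with fresh randomness.

- Apply the algorithm to $G'$ and to $G''$.
- Fill the cells of $G^{+1}$ outside $(G'\cup G'')^{+1}$ according to $\nu$.
- If $A_\Sigma$ holds, return the combined configuration.

**Lemma 4.** *The output of Algorithm 1 has law $\nu(\cdot\mid A_G)$ on $Q(G^{+1})$. Its expected cost, including a bounded number of further geometric tests for each cell and each point of the output, is at most*
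$$c\big(|G|+N^b(G^{+2})\big)^c\sum_{K\in\mathcal K(G)}\frac1{q(K)}.\tag{6}$$
*Here $\mathcal K(G)$ depends only on $G$ and consists of at most $c|G|^2$ subsets of $G$, each of size at most $c|G|^{1-1/d}$.*

*Proof.* Write $p(G)=\nu(A_G)$. Increasing events of a Poisson process are positively correlated (Last and Penrose (2017), Theorem 20.4). Since any conditioning in $\nu$ is on an increasing event,
$$p(G)/p(G\setminus K)\ge q(K)\qquad(K\subseteq G).\tag{7}$$
The sets $G'^{+1}$ and $G''^{+1}$ are disjoint. By induction, a round proposes from $\nu(\cdot\mid A_{G'\cup G''})$ and succeeds with probability $p(G)/(p(G')p(G''))>0$. This proves the first claim.

The successive partitions form a tree with at most $|G|^2$ nonempty nodes. Fix a node, with separator $\Sigma$. Let $L$ be the union of the separators of this node and its ancestors. Summing a geometric series gives $|L|\le c|G|^{1-1/d}$.

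The expected total number of rounds at this node is the product of the reciprocal success probabilities along the path from the root. The set $G\setminus L$ is the union of the children of the node and the siblings along the path, and these are at mutual distance at least 3. The product therefore telescopes to $p(G\setminus L)/p(G)$.

Apart from recursive calls, a round costs at most $c(|G|+N^b(G^{+2}))^cF$, where $F$ is a fixed power of one plus the number of proposed points in $Q(\Sigma^{+1})$. These points have the same law as under $\nu(\cdot\mid A_{G\setminus L})$. Put $K=G\cap L^{+2}$. Under $\nu$, the variable $F$ is independent of $A_{G\setminus K}$. By Wald's identity and (7), the expected sum of $F$ over all rounds at the node is
$$\frac{\mathbb E_\nu[F\mathbf 1_{A_{G\setminus L}}]}{p(G)}\le\mathbb E_\nu[F]\,\frac{p(G\setminus K)}{p(G)}\le\frac{c|G|^c}{q(K)}.$$
Further tests of the output in a cell $j$ are bounded in the same way, with $L=\emptyset$, with $j$ in place of $\Sigma$, and with $K=G\cap j^{+2}$. Summing over nodes and cells gives (6). ∎

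### 3.2. Subcritical data

Let $\lambda_c$ be the critical intensity for percolation of unit balls. If $\lambda_0<\lambda_c$, the probability that a given unit cube meets a component of $\mathcal B(X)$ of diameter greater than $u$ decays exponentially in $u$ (Meester and Roy (1996), Chapters 2 and 3).

**Algorithm 2.** Find the components of $Y$. For each component $\Gamma$, run Algorithm 1 on the sites whose cells meet $\Gamma$, with $\nu=\mathrm{Po}_\lambda$ and with $\mathcal C\cap\Gamma$ in place of $\mathcal C$. Keep the points of $\mathcal D$ whose balls meet $\Gamma$. Return all the points kept.

**Proposition 1.** *The output of Algorithm 2 has law $\pi_{\lambda|Y}$. If $\lambda_0<\lambda_c$, then $t(Y)\le c\sum_{o\in\Lambda}\Psi_o$, where $\Psi_o$ is defined using a sparse set $R$ and suitable constants $\ell$ and $a$ independent of $W$.*

*Proof.* For $z\in\mathcal D\cap(W\oplus B)$, the set $B(z)\cap W$ is a nonempty convex subset of $Y$, so it meets exactly one component. Hence $\pi_{\lambda|Y}$ is a product over the components, and Lemma 4 gives the first claim.

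For the analysis, take $\ell$ to be a large multiple of 6. Let $R$ consist of the sites whose cells meet a component of $Y$ of diameter greater than $\ell/2$. Whether $j\in R$ is determined by $Y$ within distance $\ell/2+1$ of $Q_j$, hence by $X\cap Q(j^{+1})$. The probability is at most $c\ell^de^{-\ell/c}$ with $c$ independent of $\ell$. So $R$ is sparse for large $\ell$.

A component of diameter at most $\ell/2$ lies in $Q(o^{+1})$ for some $o\in\Lambda$; charge it to $G=\{o\}$. Any other component lies in $Q(G)$ for a cluster $G$ of $R$; charge it to that cluster. At most $1+N^b(G^{+2})$ components are charged to $G$, because every component other than $W$ itself has an exposed germ of its own.

Each of these components meets at most $c|G|$ cells of side 6. Each set $K$ in (6) is therefore contained in at most $c|G|^{1-1/d}$ large cells of $G^{+1}$. Passing to these cells, and from $\mathcal C\cap\Gamma$ to $\mathcal C$, can only decrease the coverage probability. For large $a$, the total cost charged to $G$ is thus at most $c\Phi(G)$.

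The components are found by labelling them cell by cell and searching the resulting adjacency graph. This costs at most $c\sum_o\Phi(\{o\})$. Finally, in $\Psi_o$ the singleton has weight at least $6\delta$, and a cluster of $R$ has weight at least 1. ∎

### 3.3. High intensity

When $Y$ percolates, the constraints need not split into small independent groups. We shall split them by conditioning on an auxiliary random set of sites.

Let $\ell=6$, and divide each cell into cubes of side $h$, called *pixels*. A site $i$ is *good* if, for every $x\in\mathcal C\cap Q_i$, some pixel is contained in $\mathcal D\cap B(x)$. Let $R$ be the set of the other sites. If $i$ is good, then $A_i$ holds whenever every pixel in $Q(i^{+1})$ contains a point.

**Lemma 5.** *There is an $h$, depending only on $d$, such that $R$ is sparse for all $\lambda_0$ and $W$.*

*Proof.* Locality was noted in Section 2. In this proof constants depend only on $d$. Let $\rho=2h\sqrt d<1$.

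Every $x\in\mathcal C\cap Q_i$ is covered by a hidden germ $z\in Q_i\oplus B$, and $\operatorname{dist}(z,V)>1$. If $\operatorname{dist}(z,V)>1+\rho$, the ball of radius $\rho/2$ about $z+\rho(x-z)/2$ lies in $\mathcal D\cap B(x)$ and contains a pixel. So if $i\in R$, some hidden germ $z\in Q_i\oplus B$ has $1<\operatorname{dist}(z,V)\le1+\rho$.

As in Lemma 1, $V$ is then a union of components of $W\setminus\mathcal B(X\setminus\{z\})$. The Mecke formula gives
$$\mathbb P(i\in R)\le\lambda_0\,\mathbb E\sum_{V'}\big|\{z\in Q_i\oplus B:1<\operatorname{dist}(z,V')\le1+\rho\}\big|,$$
where $V'$ ranges over the components of $V$. For compact $A$ and $u\ge1$ we have $|A\oplus uB|\le u^d|A\oplus B|$ (Kneser (1951)). Applied to the closure of $V'\cap(Q_i\oplus3B)$, this bounds each term by $c\rho$.

There are at most $c(1+N(i^{+1}))^d$ nonzero terms. There are none if $X$ meets each member of a fixed finite cover of $Q_i\oplus3B$ by cubes of diameter 1. That event fails with probability at most $ce^{-\lambda_0/c}$. By the Cauchy–Schwarz inequality,
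$$\mathbb P(i\in R)\le c\rho\,\lambda_0(1+\lambda_0)^de^{-\lambda_0/c}.$$
For small $h$ this is at most $\delta$, uniformly in $\lambda_0$. ∎

Fix this $h$, put
$$\lambda_*=h^{-d}\log\big(2(6/h)^d/\delta\big),\tag{8}$$
and assume $\lambda\ge\lambda_*$. Under $\mathrm{Po}_\lambda$, a cell has an empty pixel with probability at most $\delta/2$. The law of its set of empty pixels is therefore a mixture of the point mass at $\emptyset$, with weight $1-\delta$, and a law $\theta$ satisfying $\theta(\{\emptyset\})\ge\frac12$, with weight $\delta$.

Take the following independent variables:

- $Z$ has the law $\nu$ of the Poisson process conditioned to meet every pixel;
- $J_j$, for $j\in\Lambda$, is a set of pixels in $Q_j$ with law $\theta$;
- $S$ contains each site of $\Lambda$ independently with probability $\delta$.

For $\sigma\subseteq\Lambda$, let $Z(\sigma)$ be $Z$ with the points in the pixels $J_j$, $j\in\sigma$, deleted. Then $Z(S)$ is a Poisson process of intensity $\lambda$. Given $Z(S)\in A_\Lambda$, the set $S$ has law
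$$\mu(\sigma)\propto\delta^{|\sigma|}(1-\delta)^{|\Lambda\setminus\sigma|}w(\sigma),\qquad w(\sigma)=\mathbb P(Z(\sigma)\in A_\Lambda).$$
Here $Y$ is held fixed. The function $w$ is decreasing, and $w(\sigma)\ge2^{-|\sigma|}q(\Lambda)>0$. Writing $S_i=\mathbf 1\{i\in S\}$, we conclude that
$$\mu(S_i=1\mid\tau)\le\delta\tag{9}$$
for every assignment $\tau$ of values to other sites.

A good site at distance more than 1 from $\sigma$ imposes no constraint on $Z(\sigma)$. So, for $\sigma\subseteq\sigma'\subseteq\Lambda$,
$$\{Z(\sigma)\in A_\Lambda\}=\bigcap_H\{Z(\sigma\cap H)\in A_{H^{+1}}\},\tag{10}$$
where $H$ ranges over the clusters of $R\cup\sigma'$. The events on the right are independent, because the sets $H^{+2}$ are disjoint.

For $\sigma\subseteq H$, define the procedure $\mathrm{Fill}(H,\sigma)$ as follows. Run Algorithm 1 on $H^{+1}$ to obtain $Z$, and draw $J_j$ for $j\in\sigma$. Repeat both steps until $Z(\sigma)\in A_{H^{+1}}$, and return $Z(\sigma)$.

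Since $Z(\sigma)\subseteq Z$ and the event is increasing, the result has the conditional law of $Z(\sigma)$ on $Q(H^{+2})$ given $Z(\sigma)\in A_{H^{+1}}$. An attempt succeeds with probability at least $2^{-|\sigma|}$. By Lemma 4, for large $a$ the expected cost, including further tests of the result, is at most
$$c\,2^{|\sigma|}\Phi(H).\tag{11}$$

Next define the procedure $\mathrm{Draw}(i,\tau)$, for a partial assignment $\tau$ on $\Lambda$ and an unassigned site $i\in\Lambda$.

1. With probability $1-\delta$, return 0. Otherwise carry out a *trial*, consisting of steps 2 and 3.
2. Extend $\tau$ to $\tau'$ by setting $\tau'(i)=0$. Let $H$ be the cluster of $i$ in $R\cup\{j:\tau'(j)=1\}\cup\{i\}$. While $\Lambda\cap H^{+4}$ has an unassigned site, take the lexicographically first such $j$, set $\tau'(j)=\mathrm{Draw}(j,\tau')$, and update $H$.
3. Run $\mathrm{Fill}(H,\{j\in H:\tau'(j)=1\})$. Draw $J_i$ and delete the points in its pixels. If $A_{H^{+1}}$ still holds, return 1. Otherwise go back to step 1.

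The assignments made during a trial are undone when it ends.

**Lemma 6.** *The procedure $\mathrm{Draw}(i,\tau)$ terminates almost surely and returns 1 with probability $\mu(S_i=1\mid\tau)$.*

*Proof.* Use induction on the number of unassigned sites. By the induction hypothesis, step 2 reveals coordinates of a set $S$ with law $\mu(\cdot\mid\tau,S_i=0)$. At its end, $H$ is the cluster of $i$ in $R\cup S\cup\{i\}$. By (10) with $\sigma'=S\cup\{i\}$, step 3 returns 1 with probability $w(S\cup\{i\})/w(S)$.

One pass through the procedure therefore returns 0 with probability $1-\delta$, and 1 with probability
$$\delta\,\mathbb E_\mu\Big[\frac{w(S\cup\{i\})}{w(S)}\,\Big|\,\tau,S_i=0\Big]=(1-\delta)\,\frac{\mu(S_i=1\mid\tau)}{\mu(S_i=0\mid\tau)}.$$
The passes are independent, and the claim follows. ∎

**Algorithm 3.** Compute $R$, and start with the empty assignment $\tau$.

- For each $o\in\Lambda$ in turn, set $\tau(o)=\mathrm{Draw}(o,\tau)$. Let $S=\{o:\tau(o)=1\}$.
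- Run $\mathrm{Fill}(H,S\cap H)$ for every cluster $H$ of $R\cup S$. Fill the remaining cells of $\Lambda$ according to $\nu$.
- Return the points in $\mathcal D\cap(W\oplus B)$.

Near a large cluster of $R$, a call makes many recursive calls on average. What controls the cost is the fixed order in step 2, which allows us to count sets of sites instead of paths.

**Proposition 2.** *If $\lambda\ge\lambda_*$, the output of Algorithm 3 has law $\pi_{\lambda|Y}$, and $t(Y)\le c\sum_{o\in\Lambda}\Psi_o$ for a suitable constant $a$.*

*Proof.* By Lemma 6, $S$ has law $\mu$. By (10), the second step samples $Z(S)$ given $S$ and $Z(S)\in A_\Lambda$. This proves the first claim.

Consider the outermost call at $o$, and condition on the assignment $\tau$ that it receives. Let $T_0=\{j:\tau(j)=1\}$. Suppose that a trial, at any depth within this call, reaches step 3. The sites assigned by its $\tau'$ but not by $\tau$ form a sequence $o=j_1,j_2,\dots,j_k$, in order of assignment. Label a site *pending* if a trial at that site is in progress. Otherwise label it with the value that was returned for it. Let $I$ be the set of pending sites and $T_1$ the set of sites labelled 1.

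By step 2, an initial segment of the labelled sequence determines the next site, or determines that there is none. Hence the pair $(I,T_1)$ determines the whole labelled sequence.

Conditionally on the past, a call makes at most $\delta/(1-\delta)\le2\delta$ trials on average. By (9) and Lemma 6, it returns 1 with probability at most $\delta$. Extending a labelled sequence by one site thus multiplies its expected number of occurrences by at most $2\delta$, $\delta$ or 1, according as the label is pending, 1 or 0. So the expected number of trials with a given pair $(I,T_1)$ is at most
$$(2\delta)^{|I|}\delta^{|T_1|}.$$

Let $G$ be the cluster of $o$ in $R\cup T_0\cup T_1\cup I$. Each site of the sequence after $o$ is linked to the current cluster of an earlier pending site. By induction along the sequence, $G$ contains $I$, $T_1$ and the final cluster $H$. Put $T=T_0\cap G$. The bookkeeping in step 2 is polynomial in $|H|$. By (11), the expected cost of the trial, excluding nested trials, is at most $c\,2^{|T|+|T_1|}\Phi(G)$.

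Now average over $\tau$. By (9), a fixed set $T$ is contained in $T_0$ with probability at most $\delta^{|T|}$. The sets $I,T_1,T$ are disjoint subsets of $G$ that together cover $G\setminus R$. The expected cost of all trials within the call at $o$ is therefore at most
$$c\sum_{G}\Phi(G)\sum_{I,T_1,T}(2\delta)^{|I|+|T_1|+|T|}\le c\sum_G\Phi(G)\prod_{j\in G}\big(6\delta+\mathbf 1\{j\in R\}\big)=c\Psi_o.$$

In the second step of the algorithm, a connected set $H$ can be a cluster with $S\cap H=T$ only if $H\setminus R\subseteq T$. This happens with probability at most $\delta^{|T|}$. By (11), the calls to Fill and the tests of their output cost at most $c\sum_o\Psi_o$. The remaining work, including the computation of $R$, costs at most $c\sum_o\Phi(\{o\})$. ∎

### 3.4. The main result

**Theorem 1.** *Let $d\ge2$, and let $Y$ be a Boolean model of unit balls with intensity $\lambda_0>0$, observed in a box $W$ with sides at least 1. Let $\lambda>0$, and let $s$ be admissible. In each case below, for almost every $Y$, the algorithm terminates almost surely and its output has law $\pi_{\lambda|Y}$. The constant $c$ depends only on $d,\lambda_0,\lambda$ and $s$.*

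*(i) If $\lambda_0<\lambda_c$, then Algorithm 2 satisfies $\mathbb E\,t(Y)^s\le c|W|$.*

*(ii) If $\lambda\ge\lambda_*$, where $\lambda_*$ is given by (8) and depends only on $d$, then Algorithm 3 satisfies $\mathbb E\,t(Y)^s\le c|W|$.*

*(iii) For all $\lambda_0$ and $\lambda$, Algorithm 1 with $G=\Lambda$ and $\nu=\mathrm{Po}_\lambda$, followed by restriction to $\mathcal D\cap(W\oplus B)$, satisfies $\mathbb E\,t(Y)^s\le\exp(c|W|^{1-1/d})$.*

*In particular, if $d=2$ and $\lambda\ge\lambda_0$, the expected cost in (i) and (ii) is $O(|W|)$.*

*Proof.* By Lemma 1, $q(\Lambda)>0$ almost surely. Termination and exactness follow from Lemma 4 and Propositions 1 and 2.

In cases (i) and (ii) with $s\ge s_0$, those propositions and Lemmas 2 and 5 give
$$\mathbb E\,t(Y)^s\le c\sum_{o\in\Lambda}\mathbb E\Psi_o^s\le c|W|.$$
Smaller exponents follow by Jensen's inequality, since $s_0$ is admissible and $|W|\ge1$.

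For (iii), bound the polynomial factor of the term $K$ in (6) by
$$c\,2^{N^b(K^{+2})}\big(|\Lambda|+N(\Lambda^{+2}\setminus K^{+2})\big)^c.$$
By Lemma 1, that term has $s$th moment at most $c|W|^ce^{c|K|}$. There are at most $c|W|^2$ terms, and each has $|K|\le c|W|^{1-1/d}$. ∎

By Markov's inequality, in cases (i) and (ii) we have $t(Y)\le(c|W|/\varepsilon)^{1/s}$ outside a set of images of probability at most $\varepsilon$. In the plane the exponent can be taken arbitrarily close to 1, also when $\lambda<\lambda_0$.

The linear bound cannot be improved. By positive correlation, the output has on average at least $\lambda\,\mathbb E|\mathcal D\cap W|\ge|W|/c$ points.

The Monte Carlo likelihood of van Lieshout and van Zwet (2001, equation (8)) uses $m$ independent samples at a reference intensity. In the plane, for a fixed reference intensity $\lambda\ge\lambda_0$ covered by (i) or (ii), these samples can now be produced at expected cost $O(m|W|)$.

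## 4. Two examples

The algorithm of van Lieshout and van Zwet starts from a draw from $\pi_{\kappa|Y}$, for some $\kappa>\lambda$, obtained by plain rejection. The first example shows that this step alone is superlinear, however $\kappa$ is chosen.

**Proposition 3.** *Let $d=2$ and $\lambda_0>0$, and let $W$ be a sufficiently large square. With probability at least $\frac12$, we have $|\mathcal D\cap W|\ge|W|/c$ and there is an $x\in\mathcal C$ with $|\mathcal D\cap B(x)|\le c|W|^{-1/3}$. For such $Y$ and every $\kappa>0$, plain rejection sampling from $\pi_{\kappa|Y}$ generates at least $|W|^{4/3}/c^2$ points on average.*

*Proof.* Let $\varepsilon$ be small. Consider triples of germs $u,v,z$ with the following properties, in coordinates centred at the midpoint of $u$ and $v$:

- $u,v=(\mp\sqrt{1-t^2},0)$ with $t\in[\varepsilon,2\varepsilon]$;
- $|z_1|\le0.1$, $z_2<0$ and $\big||z|-1\big|\le\varepsilon/2$;
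- no other germ has norm at most $5/4$, and the open discs of the other germs cover the annulus $\frac12\le|y|\le3$.

Suppose that $|y|\le\frac12$ and that $y$ lies outside the open discs about $u$ and $v$. Then $|y|^2\ge t^2+2|y_1|\sqrt{1-t^2}$, so $|y|\ge\varepsilon$, $|y_1|\le0.3|y|$ and $|y_2|\ge0.95|y|$. It follows that $-2y\cdot z$ has the sign of $y_2$ and modulus at least $1.8|y|$. On the other hand, $\big||y|^2+|z|^2-1\big|\le1.6|y|$. Thus $|y-z|^2-1$ is nonzero and has the sign of $y_2$.

Consequently the circle about $z$ is covered by other open discs, and $z$ is hidden. If the configuration lies inside $W$, the point $x=(0,-2t)$ belongs to $\mathcal C$ and $-x$ belongs to $V$. Hence
$$|\mathcal D\cap B(x)|\le|B(x)\setminus B(-x)|\le16\varepsilon.$$

Given $u$, the area available for $v$ is of order $\varepsilon^2$. Given both, that for $z$ is of order $\varepsilon$. The third condition has a positive probability independent of $\varepsilon$. By the Mecke formula, the mean number of triples with midpoint in a given unit square is at least $\varepsilon^3/c$. Their number is bounded, because two triples with midpoints within $1/8$ of each other consist of the same germs. So such a triple exists with probability at least $\varepsilon^3/c$.

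There are of order $|W|$ unit squares, well inside $W$, for which these events are independent. Take $\varepsilon$ to be a large multiple of $|W|^{-1/3}$. Then one of the events occurs with probability at least $3/4$. A unit square lies in $\mathcal D$ whenever its 1-neighbourhood is covered, so the bound on $|\mathcal D\cap W|$ follows from the law of large numbers.

Finally, a proposal has on average at least $\kappa|\mathcal D\cap W|$ points and is accepted with probability at most $\kappa|\mathcal D\cap B(x)|$. Wald's identity gives the last claim. ∎

The theorem of van Lieshout and van Zwet allows any compact window and any realization. In that generality a polynomial bound is not to be expected. For finite $W$ there are almost surely no exposed germs, and $\mathcal C=Y$. The next statement refers to the usual bit model of computation.

**Proposition 4.** *Fix $\lambda>0$. Suppose that an algorithm, given a finite set $W\subset\mathbb Q^2$ and an observation $Y\subseteq W$ of positive probability, samples from $\pi_{\lambda|Y}$ in expected polynomial time, reporting the points to within $0.01$. Then $\mathrm{NP}=\mathrm{RP}$.*

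*Proof.* Minimum vertex cover is NP-hard for planar graphs of maximum degree 3 (Garey and Johnson (1977)). Such a graph can be drawn in polynomial time on the square grid, with internally disjoint grid paths as edges (Valiant (1981)). Scale the drawing by 38. Divide the first grid segment of each edge into 21 equal steps, and every other segment into 20.

Each edge receives an even number of new vertices, and each pair of them raises the cover number by one. It therefore suffices to find a minimum cover of the new graph, with $n$ vertices say. Its edges have lengths in $[1.8,1.9]$, and nonadjacent vertices are more than $2.5$ apart.

Let $Y$ be the set of edge midpoints. Let $W\setminus Y$ consist of the points $v+(1+\varepsilon)e$, where $v$ is a vertex and $e$ is one of the eight vectors $(\pm\frac35,\pm\frac45)$, $(\pm\frac45,\pm\frac35)$.

A germ that covers a midpoint has the form $v+y$, with $v$ an endpoint of that edge and $|y|\le1.4$. Some $e$ has $y\cdot e\ge0.8|y|$, and then
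$$|y-(1+\varepsilon)e|^2\le1+3\varepsilon-0.2|y|.$$
If the germ lies in $\mathcal D$, it therefore belongs to $I_v=\{z\in\mathcal D:|z-v|<15\varepsilon\}$.

For small $\varepsilon$, the vacant points attached to other vertices are more than $1.1$ from $v$. So the sets $I_v$ are translates of one another, with an area $\alpha\in[\pi\varepsilon^2,225\pi\varepsilon^2]$. A germ in $I_v$ covers exactly the midpoints of the edges at $v$. In particular, $Y$ has positive probability.

Under $\pi_{\lambda|Y}$, the vertices $v$ for which $I_v$ is occupied form a vertex cover. A cover of size $k$ has weight $(e^{\lambda\alpha}-1)^k$. Choose a rational $\varepsilon$ with $O(n)$ bits such that $e^{\lambda\alpha}-1\le2^{-n-2}$. The cover is then a minimum one with probability at least $3/4$. It can be read off from the output, since the rest of $\mathcal D$ is more than $1.4$ from every vertex. ∎

## 5. Discussion and open questions

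Theorem 1 does not give polynomial time when $\lambda_0\ge\lambda_c$ and $\lambda<\lambda_*$. There we have only the bound (iii). This range includes the numerical example of van Lieshout and van Zwet (2001). The constant $\lambda_*$ produced by the proof is very large, and we make no claim about performance on images of moderate size. Whether polynomial average time is possible for every $\lambda=\lambda_0$ remains open.

The restrictions on $s$ come from Lemma 1 alone. In the plane the number of gaps is linear in the number of discs, and this is what permits $s=1$. Any extension of Lemma 1 to larger exponents $s\le1$ in higher dimensions would carry over to Theorem 1 with no change in the algorithms.
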